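\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\LARGE \bf Intermediate Biased Assimilation Converges Almost Everywhere on Tie-Free Directed Networks with Positive Self-Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The biased assimilation model of Dandekar, Goel and Lee is a nonlinear version of DeGroot averaging. Xia, Ye, Liu, Cao and Sun conjectured that it converges whenever the DeGroot model does. This paper treats the conjecture on directed networks of $N$ individuals at the critical, or intermediate, level of bias. Suppose that the self-weights are positive and that the network is tie-free, meaning that no set of neighbors carries exactly half of an individual's incoming weight. It is shown that, from every interior initial state outside at most $N/2$ Lipschitz hypersurfaces, the opinions converge to an exponentially stable equilibrium in which every opinion is extreme. Neither assumption can be dropped: without either one, there are strongly connected networks on which the DeGroot model converges, yet every individual oscillates forever from a fraction of initial states that tends to one as $N$ grows. The convergence result follows from a general theorem on monotone maps of the cube. That theorem also shows that multiplicative weights learning, with arbitrary constant step sizes, converges from almost every initial state to a strict Nash equilibrium in every binary-action supermodular game without payoff ties.
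\end{abstract}

\section{Introduction}

Models of opinion formation aim to explain how repeated interaction leads a group to agree or to split into camps. The first question about any such model is whether its opinions settle at all.

For the DeGroot model \cite{De74} and linear variants such as the Friedkin--Johnsen model \cite{FrJo90}, the theory of nonnegative matrices gives the answer. The question is much harder when the update is nonlinear and influence is not reciprocal. For instance, the heterogeneous version of the Hegselmann--Krause model \cite{HeKr02} was only recently shown to admit periodic orbits \cite{EtTo26}.

People tend to give more credit to evidence that supports what they already believe \cite{LoRoLe79}. Dandekar, Goel and Lee \cite{DaGoLe13} built this effect, known as biased assimilation, into the DeGroot model through an exponent $b_i$ for each individual. On homophilous two-island networks with symmetric initial opinions, they found that polarization sets in at the value $1$. Chen et al.\ \cite{Chen19} proved convergence to an extreme consensus when all opinions start on the same side, and Wang et al.\ \cite{WaHoShAl22} studied signed networks. Xia et al.\ \cite{Xia20} called the bias weak, intermediate or strong according as $b_i<1$, $b_i=1$ or $b_i>1$, and showed that at intermediate bias the local stability of polarization depends on the topology. They conjectured that the model converges whenever the DeGroot model does, and asked for convergence conditions and regions of attraction on arbitrary strongly connected networks.

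Two general theories come close to this question. First, at intermediate bias the model is a discrete replicator dynamic for a coordination game. Symmetric weights then supply a potential function, and there are strong convergence results for dynamics of this kind \cite{LoAk83,PaPi16,PaPiWa19}. Directed networks need not have a potential. Second, the model preserves the componentwise order. Typical precompact orbits of smooth strongly monotone systems approach equilibria in continuous time \cite{Hi85} and cycles in discrete time \cite{PoTe92,WaYaZh21}, and this has been applied to perturbed best responses in supermodular games \cite{HoSa02}. Here, however, orbits approach the boundary of the state space, where strong monotonicity is lost. Our counterexamples show that the conclusions of that theory can then fail.

In this paper, we determine the typical behavior at intermediate bias on every tie-free directed network with positive self-weights: almost every trajectory converges to a stable profile of extreme opinions. For these networks, this gives an exact graph criterion for almost sure consensus. We then show that ties, and also zero self-weights, can make most trajectories oscillate forever. The convergence proof covers a general class of monotone maps. It gives a partial result for mixed intermediate and strong biases, and a convergence theorem for learning in binary-action supermodular games without ties. To our knowledge, these results are new. Weak bias is not treated.

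The main idea is to compare one trajectory with slowed-down copies of a lower one, and to increase the slow-down continuously. This adapts the sliding method of Berestycki and Nirenberg \cite{BeNi91} to dilations of time. The rescaling that we use is the one that links replicator dynamics to best-response dynamics \cite{GaHo95,HoSoVi09}. Unordered Lipschitz hypersurfaces are a familiar feature of monotone systems \cite{Ta92}, and our bound on their number resembles a bound on chains of fixed points in monotone Boolean networks \cite{ArRiSa17}.

Section~\ref{model} describes the model. Section~\ref{result} states and interprets the results, and Section~\ref{analysis} proves them. Section~\ref{examples} works through examples, and Section~\ref{conclusion} lists what remains open.

{\it Notation:} We write $x\le x'$ if $x_i\le x_i'$ for all $i$, and $x\ll x'$ if all these inequalities are strict. The all-zero and all-one vectors are $\bm 0_N$ and $\bm 1_N$. Let $a_+=\max\{a,0\}$ and $\sigma(a)=1/(1+e^{-a})$. A \emph{vertex} is a point of $\{0,1\}^N$. An \emph{open face} of $[0,1]^N$ is obtained by fixing some coordinates (possibly none or all) at $0$ or $1$ and letting the other, \emph{free}, coordinates range over $(0,1)$. A \emph{Lipschitz hypersurface} is a set $\{p+h(p)\bm 1_N: p\perp\bm 1_N\}$ with $h$ Lipschitz. It has Lebesgue measure zero.

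\section{The Model and Its Log-Odds Form}\label{model}

The agents are the nodes $\mathcal V=\{1,\dots,N\}$ of a directed graph $\mathbb G$ without loops. Agent $i$ listens to a nonempty set $\mathcal N_i$ of neighbors, with weights $w_{ij}>0$ for $j\in\mathcal N_i$. It has a self-weight $w_{ii}\ge0$ and a bias $b_i$. Put $d_i=\sum_{j\in\mathcal N_i}w_{ij}$ and $s_i=\sum_{j\in\mathcal N_i}w_{ij}x_j$. The opinions evolve by \cite{DaGoLe13}
\begin{equation}\label{eq:model}
x_i(k+1)=\frac{w_{ii}x_i+x_i^{b_i}s_i}{w_{ii}+x_i^{b_i}s_i+(1-x_i)^{b_i}(d_i-s_i)},
\end{equation}
where the right side is evaluated at time $k$. Setting all $b_i=0$ gives the DeGroot model. Initial states are always taken in the invariant set $(0,1)^N$, and ``almost every'' refers to Lebesgue measure.

\subsection{The Role of Intermediate Bias}

In the log-odds $y_i=\log(x_i/(1-x_i))$, the model reads
\begin{equation}\label{eq:sys}
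y(k+1)=y(k)+G(x(k)),\qquad x_i=\sigma(y_i),
\end{equation}
with
\begin{equation}\label{eq:G}
G_i(x)=\log\frac{w_{ii}+x_i^{b_i-1}s_i}{w_{ii}+(1-x_i)^{b_i-1}(d_i-s_i)}.
\end{equation}
When $b_i=1$, the increment $G_i$ does not depend on $x_i$ and has the sign of $s_i-d_i/2$. The agent adds up all the evidence it has ever received, neither forgetting nor amplifying it. However extreme its opinion is, a lasting opposite majority among its neighbors will reverse it. Convergence therefore cannot be decided one agent at a time.

A list of positive weights has a \emph{tie} if some of its entries sum to exactly half of the total. The network is \emph{tie-free} if none of the lists $(w_{ij})_{j\in\mathcal N_i}$ has a tie. On a given graph, this excludes only finitely many hyperplanes of weights. With unit weights, it says that every agent has an odd number of neighbors.

A vertex $v$ is \emph{strict} for \eqref{eq:sys} if $(2v_i-1)G_i(v)>0$ for all $i$. For \eqref{eq:G} with positive self-weights, an agent with $b_i=1$ meets this condition when more than half of the weight $d_i$ comes from neighbors who agree with it. An agent with $b_i>1$ meets it when at least one neighbor agrees with it.

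\section{Main Results}\label{result}

We state the results here, together with their meaning for the social network. All proofs are in Section~\ref{analysis}.

\subsection{Almost Global Convergence}

Let $\nu(\mathbb G)\le N/2$ be the largest number of node-disjoint directed cycles in $\mathbb G$.

\begin{theorem}\label{thm:main}
Suppose that the network is tie-free and that $b_i=1$ and $w_{ii}>0$ for all $i\in\mathcal V$. Then, for every initial state outside a union of at most $\nu(\mathbb G)$ Lipschitz hypersurfaces, the trajectory of \eqref{eq:model} converges to a strict vertex. Every strict vertex is a locally exponentially stable equilibrium.
\end{theorem}

No symmetry, connectivity or smallness of the weights is required. The regions of attraction of the strict vertices fill the state space up to a set of dimension at most $N-1$. In particular, the probability that anyone keeps a moderate opinion is zero.

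Following Morris \cite{Mo00}, call a set of agents \emph{cohesive} if each member $i$ receives more than half of $d_i$ from within the set. A vertex is strict exactly when both of its camps are cohesive, so Theorem~\ref{thm:main} has the following consequence.

\begin{corollary}\label{cor:consensus}
Under the assumptions of Theorem~\ref{thm:main}, almost every trajectory converges to $\bm 0_N$ or $\bm 1_N$ if and only if $\mathcal V$ cannot be partitioned into two nonempty cohesive sets.
\end{corollary}

Thus the bias forces the group to become extreme, while the topology decides whether it can also become divided.

\subsection{Persistent Oscillations}

Say that a trajectory \emph{oscillates fully} if $\liminf_k x_i(k)=0$ and $\limsup_k x_i(k)=1$ for every $i\in\mathcal V$.

\begin{theorem}\label{thm:osc}
Let $b_i=1$ for all $i$, and consider either of the following specifications.
\begin{enumerate}
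\item Every agent has a given self-weight $w>0$ and a given list $(\alpha_1,\dots,\alpha_q)$ of neighbor weights that has a tie.
\item Every agent has self-weight $0$ and three neighbors of unit weight.
\end{enumerate}
For each $n\ge6$ there is a strongly connected network with this specification, having $(q+1)n$ agents in case 1) and $2n$ agents in case 2), such that the DeGroot model converges from every initial state, while \eqref{eq:model} oscillates fully from a nonempty open set of initial states. If the initial opinions are independent and uniform on $(0,1)$, the probability of full oscillation tends to $1$ as $n\to\infty$.
\end{theorem}

The conjecture of \cite{Xia20} therefore fails on these networks for most initial states. The networks are rings of small groups, around which waves of the two opposite opinions chase each other ever more slowly. Combining Theorems~\ref{thm:main} and~\ref{thm:osc} gives an exact dichotomy.

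\begin{corollary}\label{cor:parity}
Let $b_i=1$ for all $i$, and fix a positive self-weight and a list of $q$ neighbor weights, common to all agents. Almost every trajectory converges on every strongly connected network with these data if and only if the list has no tie. For unit weights, this holds if and only if $q$ is odd.
\end{corollary}

The corollary concerns all networks with the given data. A particular network with ties may still converge.

\subsection{Monotone Maps, Mixed Biases and Games}

Theorem~\ref{thm:main} uses only three properties of the map $G:[0,1]^N\to\R^N$.
\begin{enumerate}
\item[(G1)] $G$ is H\"older continuous, and $x\le x'$ implies $G(x)\le G(x')$.
\item[(G2)] If $x$ and $x'$ lie in the same open face, $x_j<x_j'$ for every free coordinate $j$, and $G_i(x)=G_i(x')$, then $G_i$ is constant on that face.
\item[(G3)] No component of $G$ vanishes at a vertex.
\end{enumerate}
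Given (G1), property (G2) holds if each $G_i$ is strictly increasing in every variable on which it depends. It also holds if $G$ is polynomial, because $G_i$ is then a polynomial that is constant on the box between $x$ and $x'$. The \emph{dependency graph} of $G$ has an edge from $j$ to $i$ when $G_i$ depends on $x_j$. Loops are allowed and count as cycles.

\begin{theorem}\label{thm:general}
Let $G$ satisfy (G1)--(G3), and let $\nu$ be the largest number of node-disjoint directed cycles in its dependency graph. Let $\mathcal X$ be the set of initial states from which \eqref{eq:sys} does not converge to a strict vertex. Then every chain $x^1\ll\dots\ll x^m$ in $\mathcal X$ has $m\le\nu$, and $\mathcal X$ lies in a union of at most $\nu$ Lipschitz hypersurfaces. Strict vertices are locally exponentially stable.
\end{theorem}

Strong bias violates (G3), but only at particular configurations. Call $x\in[0,1]^N$ a \emph{stalemate} if there is an agent $i$, all of whose neighbors have opinions in $\{0,1\}$, such that either
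\begin{itemize}
\item $b_i=1$ and $s_i=d_i/2$, or
\item $b_i>1$ and $x_j=1-x_i$ for all $j\in\mathcal N_i$.
\end{itemize}
For intermediate and strong biases with positive self-weights, stalemates are the only obstruction to almost sure convergence.

\begin{theorem}\label{thm:mixed}
Suppose that $b_i\ge1$ and $w_{ii}>0$ for all $i\in\mathcal V$. Then, for every initial state outside a union of at most $N$ Lipschitz hypersurfaces, the trajectory of \eqref{eq:model} either converges to a strict vertex or has a stalemate among its limit points.
\end{theorem}

Finally, consider an $N$-player game with actions $0$ and $1$ and payoffs $U_i$. It is \emph{supermodular} if each difference $U_i(1,a_{-i})-U_i(0,a_{-i})$ is nondecreasing in the others' actions $a_{-i}$. It has \emph{no payoff ties} if these differences are nonzero at all pure profiles. Let $x_i$ be the probability that player $i$ chooses action $1$. Multiplicative weights learning in its exponential form, with constant step sizes $\eta_i>0$, is \eqref{eq:sys} with
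\[
G_i(x)=\eta_i\big[U_i(1,x_{-i})-U_i(0,x_{-i})\big],
\]
where the payoffs are extended multilinearly. For a supermodular game without payoff ties, this polynomial map satisfies (G1)--(G3), and its strict vertices are the strict Nash equilibria. Theorem~\ref{thm:general} therefore gives the following.

\begin{corollary}\label{cor:games}
In every binary-action supermodular game without payoff ties, multiplicative weights learning with arbitrary constant step sizes converges to a strict Nash equilibrium from almost every initial mixed profile.
\end{corollary}

Large step sizes are known to produce cycles and chaos even in two-player congestion games \cite{PaPaPi17}. In the games of Corollary~\ref{cor:games}, all such behavior is confined to finitely many hypersurfaces.

\section{Analyses}\label{analysis}

We begin with three lemmas in which $G$ satisfies (G1)--(G3). Fix $B,\gamma>0$ such that $|G_i|\le B$ on $[0,1]^N$ and $|G_i(v)|\ge2\gamma$ at every vertex $v$. Extend each trajectory to real times by interpolating $y$ linearly and setting $x(t)=x(\lfloor t\rfloor)$. Then $\dot y(t)=G(x(t))$ for almost every $t$.

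In Lemmas~\ref{lm:start} and~\ref{lm:slide}, $y$ and $\tilde y$ are two trajectories with $y(0)\ll\tilde y(0)$. Call $\lambda\in(0,1]$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\lim_{t\to\infty}x_j(\lambda t)\big(1-\tilde x_j(t)\big)=0\quad\text{for all }j\in\mathcal V.
\end{equation}
This says that, at late times, a vertex approximately separates the slowed-down lower trajectory from the upper one.

\begin{lemma}\label{lm:start}
There is $\lambda_0<1$ such that every $\lambda\in[\lambda_0,1]$ is admissible.
\end{lemma}

{\it Proof:} By (G1) and induction, the gap $\Delta=\tilde y-y$ is nondecreasing in time. Choose $\delta\in(0,1]$ with $\Delta(0)\ge\delta\bm 1_N$, and put $\hat x_j(t)=\sigma(y_j(\lfloor t\rfloor)+\delta)$. Then $x\le\hat x\le\tilde x$.

{\it Step 1: each turn widens the gap.} Call an integer $k$ a \emph{turn} of agent $j$ unless $G_j(x(k))$ and $G_j(x(k+1))$ are both at least $\gamma$ or both at most $-\gamma$. Along consecutive times that are not turns, $y_j$ moves in one direction at speed at least $\gamma$. We claim that there is $\omega>0$ such that
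\begin{equation}\label{eq:gain}
G_j(\hat x(k))-G_j(x(k))\ge\omega\quad\text{at every turn $k$ of $j$}.
\end{equation}
Otherwise, the left side tends to zero along a sequence $k_n$ of turns of some agent $j$. Pass to a subsequence along which $x(k_n)$, $\hat x(k_n)$ and $x(k_n+1)$ converge. Their log-odds differ by bounded amounts, so the three limits lie in one open face. The second limit exceeds the first in every free coordinate. By (G2), $G_j$ is constant on this face, and by continuity the constant is its value at a vertex. That value has modulus at least $2\gamma$, so $k_n$ is not a turn for large $n$. This contradiction proves \eqref{eq:gain}.

Let $\mathcal S$ be the set of agents with infinitely many turns. For $j\in\mathcal S$, \eqref{eq:gain} gives $\Delta_j(t)\to\infty$. For $j\notin\mathcal S$, we have $|y_j(t)|\ge\gamma t-O(1)$.

{\it Step 2: the error caused by slowing down.} For $\lambda\in[\frac12,1]$, put
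\[
D(t)=\tilde y(t)-y(\lambda t)/\lambda,\qquad \zeta_j(t)=y_j(\lfloor\lambda t\rfloor).
\]
Since $\tilde y_j(\lfloor t\rfloor)\ge\zeta_j/\lambda+D_j-3B$, we have
\[
\hat x_j(\lambda t)\le e^{\zeta_j+1},\qquad 1-\tilde x_j(t)\le e^{3B-D_j-\zeta_j/\lambda}.
\]
Both left sides lie in $[0,1]$. If $\zeta_j\ge0$, take the fourth root of the second bound. If $\zeta_j<0$, multiply that root by the $3/4$ power of the first bound. In both cases,
\begin{equation}\label{eq:prod}
\hat x_j(\lambda t)\big(1-\tilde x_j(t)\big)\le e^{B+1}e^{-(D_j(t)+|\zeta_j(t)|)/4}.
\end{equation}
The left side is at least $(\hat x_j(\lambda t)-\tilde x_j(t))_+$. Now $\dot D(t)=G(\tilde x(t))-G(x(\lambda t))$, so (G1) yields
\begin{equation}\label{eq:D}
\dot D_j(t)\ge G_j(\hat x(\lambda t))-G_j(x(\lambda t))-\varepsilon(t),
\end{equation}
where
\[
\varepsilon(t)=C_1\sum_{l\in\mathcal V}e^{-\kappa D_l(t)}e^{-\kappa|\zeta_l(t)|}.
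\]
Here $4\kappa$ is the H\"older exponent of $G$, and $C_1$ depends only on $G$.

{\it Step 3: the total error is small.} Let $M$ be large, to be fixed below. Choose $t_0\ge2$ such that $\Delta_l(t_0)\ge M+2$ for $l\in\mathcal S$, and
\[
\sum_{k\ge t_0/2-1}e^{-\kappa|y_l(k)|}\le e^{-\kappa M}\quad\text{for }l\notin\mathcal S.
\]
Choose $\lambda_0\in[\frac12,1)$ such that $D(t_0)\ge\Delta(t_0)-\bm 1_N$ for all $\lambda\in[\lambda_0,1]$. Fix such a $\lambda$, and put $E(t)=\int_{t_0}^t\varepsilon$.

Suppose that $E(t_1)\le1$, and let $t\in[t_0,t_1]$. By \eqref{eq:D}, $D_l(t)\ge-2$ for all $l$. Let $n_l(t)$ count the turns of $l$ in $(\lambda t_0,\lambda t]$. By \eqref{eq:gain}, each of these turns, except perhaps the last, contributes at least $\omega$ to the integral of \eqref{eq:D}. Hence
\begin{equation}\label{eq:Dlow}
D_l(t)\ge M+\omega\,(n_l(t)-1)\quad\text{for }l\in\mathcal S.
\end{equation}
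While $n_l(t)$ is constant, $\lfloor\lambda t\rfloor$ runs through consecutive integers, of which only the first can be a turn of $l$. It stays at each of them for time at most $2$. The integral of $e^{-\kappa|\zeta_l|}$ over such a stretch is therefore at most $2+4/(1-e^{-\kappa\gamma})$. Summing over the values of $n_l$ with the help of \eqref{eq:Dlow}, and adding the terms with $l\notin\mathcal S$, we obtain
\[
E(t_1)\le C_2e^{-\kappa M},
\]
where $C_2$ does not depend on $M$, $t_0$, $\lambda$ or $t_1$. Fix $M$ so that this bound is at most $\frac12$. Since $E$ is continuous and $E(t_0)=0$, it follows that $E\le\frac12$ at all times.

Thus $D_l\to\infty$ for $l\in\mathcal S$, while $D_l\ge-2$ and $|\zeta_l|\to\infty$ for $l\notin\mathcal S$. Now \eqref{eq:prod} gives \eqref{eq:adm}. \hfill$\Box$

If $T_n\to\infty$, the functions $t\mapsto y(T_nt)/T_n$ have $B$-Lipschitz components. A subsequence converges locally uniformly on $[0,\infty)$ to a Lipschitz function $u$ with $u(0)=0$, which we call a \emph{scaling limit}. If $u_j(s)>0$, then $x_j(T_n\,\cdot)\to1$ uniformly near $s$, and if $u_j(s)<0$, then $x_j(T_n\,\cdot)\to0$ uniformly near $s$. Scaling limits of several trajectories are always taken along one common sequence.

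\begin{lemma}\label{lm:slide}
Let $(u,\tilde u)$ be a scaling limit of $(y,\tilde y)$. If $0<s<t$ and $u_i(s)\ge0$, then $\tilde u_i(t)>0$.
\end{lemma}

{\it Proof:} Let $\lambda_*$ be the infimum of those $\lambda\in(0,1]$ for which all of $[\lambda,1]$ is admissible. Lemma~\ref{lm:start} gives $\lambda_*<1$. Fix a scaling limit and a positive $\lambda\in[\lambda_*,1)$. Call $(i,t)$ a \emph{contact} if
\[
t>0\quad\text{and}\quad u_i(t)\ge0\ge\tilde u_i(t/\lambda).
\]
We first show that there are no contacts, and then that $\lambda_*=0$.

{\it Step 1: comparison of slopes.} Fix $i$, and put $f_n(s)=G_i(x(T_ns))$ and $\tilde f_n(\tau)=G_i(\tilde x(T_n\tau))$. Their integrals over an interval converge to the increments of $u_i$ and $\tilde u_i$. Let $(s,\tau)$ lie in the wedge
\[
\mathcal W=\{(s,\tau):\ \tau>0,\ \lambda_*\tau<s<\tau\}.
\]
Define a vertex $v^n$ by setting $v^n_j=1$ exactly when $x_j(T_ns)>1-\tilde x_j(T_n\tau)$. Since $s/\tau$ is admissible,
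\[
x(T_ns)\le v^n+o(1),\qquad \tilde x(T_n\tau)\ge v^n-o(1).
\]
Hence $f_n(s)\le G_i(v^n)+o(1)$ and $\tilde f_n(\tau)\ge G_i(v^n)-o(1)$. As $|G_i(v^n)|\ge2\gamma$, it follows that, pointwise on $\mathcal W$,
\begin{align}
\big(f_n(s)-\tilde f_n(\tau)\big)_+&\to0,\label{eq:w1}\\
\big(f_n(s)+\gamma\big)_+\big(\gamma-\tilde f_n(\tau)\big)_+&\to0.\label{eq:w2}
\end{align}
Bounded convergence now gives three facts.
\begin{enumerate}
\item[(a)] If $(s,\tau)\in\mathcal W$, then $\dot u_i(s)\le\dot{\tilde u}_i(\tau)$ whenever both derivatives exist. To see this, average \eqref{eq:w1} over a small rectangle centered at $(s,\tau)$, and then shrink the rectangle.
\item[(b)] The functions $u_i$ and $\tilde u_i$ cannot both vanish identically on an interval $[0,t]$ with $t>0$. Otherwise, the integral of \eqref{eq:w2} over a rectangle $I\times J\subset\mathcal W\cap(0,t)^2$ would have lower limit at least $\gamma^2|I||J|>0$.
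\item[(c)] The function $g_i(t)=\tilde u_i(t/\lambda)-u_i(t)/\lambda$ is nondecreasing. For $\lambda>\lambda_*$, integrate \eqref{eq:w1} along the ray $\tau=s/\lambda$. The case $\lambda=\lambda_*>0$ follows by continuity in $\lambda$.
\end{enumerate}

{\it Step 2: each agent has at most one contact.} Let $(i,t)$ be a contact. Then $g_i(t)\le0=g_i(0)$. By (c), $g_i$ vanishes on $[0,t]$. Therefore $u_i(t)=0$, and
\begin{equation}\label{eq:equal}
\dot{\tilde u}_i(s/\lambda)=\dot u_i(s)
\end{equation}
at every $s\in(0,t)$ where $u_i$ is differentiable. If $s'<s$ are two such points and $s<s'/\lambda$, then $(s,s'/\lambda)\in\mathcal W$. So (a) and \eqref{eq:equal} give $\dot u_i(s)\le\dot u_i(s')$. Thus $u_i$ is concave on $[0,t]$. It vanishes at both endpoints. It is not identically zero there, by (b) and $g_i=0$. Hence
\begin{equation}\label{eq:pos}
u_i>0\quad\text{on }(0,t).
\end{equation}
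Since $u_i$ vanishes at every contact of agent $i$, this agent has no earlier contact.

{\it Step 3: there are no contacts.} If there are any, Step 2 allows us to choose a contact $(i,t)$ with $t$ minimal. Fix $s\in(0,t)$. For every $j$, either $u_j(s)<0$ or $\tilde u_j(s/\lambda)>0$. Put $v_j=0$ if $u_j(s)<0$, and $v_j=1$ otherwise. Uniformly for $s'$ near $s$,
\[
x(T_ns')\le v+o(1),\qquad\tilde x(T_ns'/\lambda)\ge v-o(1).
\]
So $\dot u_i(s')\le G_i(v)\le\dot{\tilde u}_i(s'/\lambda)$ for almost every $s'$ near $s$. By \eqref{eq:equal}, both inequalities are equalities. Thus $u_i$ is locally affine on $(0,t)$, and hence affine on $[0,t]$. As $u_i(0)=u_i(t)=0$, this contradicts \eqref{eq:pos}.

{\it Step 4: $\lambda_*=0$.} Suppose that $\lambda_*>0$. Then there are nonadmissible numbers $\lambda_n\to\lambda_*$. Passing to a subsequence, we may assume that \eqref{eq:adm} fails for each of them at the same agent $i$. For each $n$, there are then arbitrarily large times $T$ at which $y_i(\lambda_nT)$ is bounded below and $\tilde y_i(T)$ is bounded above, by constants depending only on $n$. Choose $T_n\ge n$ with
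\[
y_i(\lambda_nT_n)\ge-T_n/n,\qquad\tilde y_i(T_n)\le T_n/n.
\]
A scaling limit along a subsequence of $T_n$ satisfies $u_i(\lambda_*)\ge0\ge\tilde u_i(1)$. This is a contact for $\lambda=\lambda_*$. But Steps 1--3 apply to every scaling limit, so this is impossible.

Therefore $\lambda_*=0$, and Step 3 with $\lambda=s/t$ proves the lemma. \hfill$\Box$

For a scaling limit $u$, let $\mathcal A(u)$ be the set of agents $i$ such that $u_i$ has arbitrarily small positive zeros.

\begin{lemma}\label{lm:cycle}
Strict vertices are locally exponentially stable. If a trajectory does not converge to a strict vertex, then for each of its scaling limits $u$, the set $\mathcal A(u)$ contains a directed cycle of the dependency graph.
\end{lemma}

{\it Proof:} Choose $R\ge B$ so large that, for each vertex $v$, we have $\|G(x)-G(v)\|_\infty\le\gamma$ on
\[
\Omega_v=\{y:\ (2v_j-1)y_j>R\text{ for all }j\}.
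\]
If $v$ is strict, then $\Omega_v$ is invariant, and within it every $|y_j|$ grows by at least $\gamma$ per step. For initial states in $\Omega_v$ this gives $|x_j(k)-v_j|\le2e^{-\gamma k}|x_j(0)-v_j|$, which proves the first claim.

Fix an integer $K>1+2B/\gamma$, and let $T\ge\|y(0)\|_\infty/B$ be a positive integer. Suppose that $|y_j(k)|>R$ for all $j$ and all integers $k\in[T,KT]$. Steps have size at most $B\le R$, so the trajectory stays in a single $\Omega_v$ during this period. Each $y_j$ moves in the direction of $G_j(v)$ at speed at least $\gamma$. Since $|y_j(T)|\le2BT<\gamma(K-1)T$, this direction must point away from zero. So $v$ is strict, and the trajectory converges to it.

Consequently, if the trajectory does not converge to a strict vertex, then every interval $[t,Kt]$ with $t>0$ contains a zero of some $u_j$. Hence $\mathcal A(u)$ is nonempty.

Let $i\in\mathcal A(u)$, and suppose that $G_i$ depends on no $x_j$ with $j\in\mathcal A(u)$. Then, on some interval $(0,t)$, each $u_j$ for which $G_i$ depends on $x_j$ has a constant nonzero sign. So there is a vertex $v$ with $u_i(s)=sG_i(v)\ne0$ for all $s\in(0,t)$, a contradiction. Every member of $\mathcal A(u)$ thus has an in-neighbor in $\mathcal A(u)$, and the set contains a cycle. \hfill$\Box$

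{\it Proof of Theorem~\ref{thm:general}:} Let $x^1\ll\dots\ll x^m$ lie in $\mathcal X$, and take a common scaling limit $(u^1,\dots,u^m)$ of their trajectories. If $i\in\mathcal A(u^a)$ and $a<a'$, then Lemma~\ref{lm:slide} gives $u^{a'}_i(t)>0$ for all $t>0$. Hence $i\notin\mathcal A(u^{a'})$. The sets $\mathcal A(u^a)$ are therefore pairwise disjoint. Each contains a cycle by Lemma~\ref{lm:cycle}, so $m\le\nu$.

Classify the points of $\mathcal X$ by the length of the longest chain in $\mathcal X$ that ends at them. There are at most $\nu$ classes, and no two points of a class are related by $\ll$. If $p+h\bm 1_N$ and $p'+h'\bm 1_N$ lie in the same class, with $p,p'\perp\bm 1_N$, it follows that $|h-h'|\le\|p-p'\|_\infty$. Each class is thus the graph of a Lipschitz function on a subset of $\bm 1_N^\perp$, and such a function extends to a Lipschitz function on the whole hyperplane. Stability was shown in Lemma~\ref{lm:cycle}. \hfill$\Box$

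{\it Proof of Theorem~\ref{thm:main}:} Here
\[
G_i(x)=\log\frac{w_{ii}+s_i}{w_{ii}+d_i-s_i}.
\]
Since $w_{ii}>0$, this function is smooth on $[0,1]^N$. It is strictly increasing in $x_j$ for $j\in\mathcal N_i$, and independent of the other variables. It vanishes only when $s_i=d_i/2$, which cannot happen at a vertex in a tie-free network. So (G1)--(G3) hold, the dependency graph is $\mathbb G$, and Theorem~\ref{thm:general} applies. \hfill$\Box$

{\it Proof of Theorem~\ref{thm:osc}:} In both cases the agents are arranged in layers indexed by $\ell\in\mathbb Z_n$.

In case 1), choose $I\subset\{1,\dots,q\}$ carrying half of the total weight, with $1\in I$. The agents are the pairs $(\ell,h)\in\mathbb Z_n\times\mathbb Z_{q+1}$. Agent $(\ell,h)$ gives weight $\alpha_e$ to $(\ell,h+e)$ if $e\in I$, and to $(\ell-1,h+e)$ if $e\notin I$. In case 2), each layer has two agents, and each agent listens to its partner and to both agents of the preceding layer.

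Both graphs are strongly connected. The first network has positive self-weights, and the second has cycles of lengths $n$ and $n+1$. So both DeGroot matrices are primitive, and the DeGroot model converges.

Let $z_\ell(k)$ be the smallest log-odds in layer $\ell$, where $\ell\ge0$ is read modulo $n$. We will find $Y>0$ and increasing integers $a_\ell\ge2^\ell$, independent of $n$ and with $a_2\ge Y+1$, that have the following property:
\begin{enumerate}
\item[(P)] If $z_0(0)\ge Y$ and $z_{\ell+1}(0)\ge-a_\ell$ for all $\ell\ge0$, then $\limsup_kx_i(k)=1$ for every agent $i$.
\end{enumerate}
In the two inductions below, we abbreviate $p=z_\ell$, $z=z_{\ell+1}$ and $(a,a',a'')=(a_\ell,a_{\ell+1},a_{\ell+2})$.

{\it Proof of (P) in case 1).} Let $d=\sum_e\alpha_e$ and
\[
\Gamma(\theta)=\log\frac{2w+d(1+\theta)}{2w+d(1-\theta)},\qquad|\theta|\le1.
\]
Then $\Gamma(0)=0$ and $c\le\Gamma'\le C$ for some constants $c,C>0$. Each agent gives half of its weight to its own layer and half to the preceding one. So the increment $z(k+1)-z(k)$ is at least $\Gamma(\sigma(z)+\sigma(p)-1)$. With $\beta=c/8$, the increment is therefore at least
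\begin{align}
&-C\min\{1,e^{-p},e^{-z}\}&&\text{always},\label{eq:r1}\\
&ce^{-L}/4&&\text{if }z\ge-L,\ p\ge L+2,\label{eq:r2}\\
&2\beta&&\text{if }z\ge0,\ p\ge2,\label{eq:r3}
\end{align}
where $L\ge0$ is arbitrary. Fix an integer $K\ge\max\{1,(C+4)/\beta\}$. Let $a_0$ be a sufficiently large integer, and put
\[
a_{\ell+1}=\lceil e^{(C+3)a_\ell}\rceil,\qquad Y=(C+\beta)Ka_1.
\]
We show by induction that
\begin{equation}\label{eq:charged}
z_\ell(k)\ge\beta k\quad\text{for }a_\ell\le k\le Ka_{\ell+1}.
\end{equation}
For $\ell=0$, this follows from \eqref{eq:r1} and the choice of $Y$.

Assume \eqref{eq:charged} for $p$. By \eqref{eq:r1}, $z(a)\ge-(C+1)a$, and $z$ loses at most $C\sum_{k\ge a}e^{-\beta k}\le a$ during $[a,Ka']$. So $z\ge-L$ on this interval, where $L=(C+2)a$. Bound \eqref{eq:r2} applies from time $\max\{a,(L+2)/\beta\}$ on. Hence $z$ becomes nonnegative by time
\[
\max\{a,(L+2)/\beta\}+4Le^L/c+2\le a'/2.
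\]
Next, $p(Ka')\ge(C+4)a'$. Applying \eqref{eq:r1} to layer $\ell$ itself, we see that $p$ needs at least $\lfloor e^{(C+4)a'-1}/C\rfloor\ge Ka''$ further steps to fall below $(C+4)a'-1$. Thus $p\ge2$ on $[a,Ka'']$. By \eqref{eq:r3},
\[
z(k)\ge2\beta(k-a'/2)\ge\beta k\quad\text{for }a'\le k\le Ka''.
\]
This proves \eqref{eq:charged}. Each layer corresponds to infinitely many $\ell$, so (P) follows.

{\it Proof of (P) in case 2).} The increment of $z$ is at least $\sigma^{-1}\big(\frac13\sigma(z)+\frac23\sigma(p)\big)$. It is therefore at least
\begin{align}
&\min\{z,p\}&&\text{always},\label{eq:q1}\\
&\min\{\max\{z,p\},0\}-2&&\text{always},\label{eq:q2}\\
&1/2&&\text{if }p\ge3.\label{eq:q3}
\end{align}
Here \eqref{eq:q2} uses $\sigma^{-1}(m)\ge\log m$ and $\log6<2$, and \eqref{eq:q3} uses $\frac23\sigma(3)>\sigma(\frac12)$. Put $a_0=10$, $a_{\ell+1}=6a_\ell^2$ and $Y=2^{14}a_0^2+2a_0$. We show by induction that there are integers $t_\ell\ge a_\ell$ with
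\begin{gather*}
z_\ell\ge-a_\ell\text{ on }[0,a_\ell],\qquad z_\ell\ge3\text{ on }[a_\ell,t_\ell],\\
z_\ell(t_\ell)\ge2^{14}a_\ell^2.
\end{gather*}
For $\ell=0$, take $t_0=a_0$ and use \eqref{eq:q2}.

Assume the claim for $p$. Put $t=t_\ell$, $H=2^{14}a^2$ and $t'=t+H/4$. By \eqref{eq:q2}, $p\ge H/2$ on $[t,t']$, and $z\ge-a-a(a+2)\ge-2a^2$ on $[0,a]$. By \eqref{eq:q3},
\[
z(k)\ge-2a^2+(k-a)/2\quad\text{on }[a,t'].
\]
Hence $z\ge-a'$ on $[0,a']$, $z\ge3$ on $[a',t']$, and $z\ge H/32$ on $[t+H/8,t']$. Applying \eqref{eq:q1} on the last interval gives
\[
z(t')\ge H^2/256=2^{20}a^4\ge2^{14}(a')^2.
\]
The claim holds for $z$ with $t_{\ell+1}=t'$, and (P) follows.

{\it Conclusion in both cases.} The dynamics commute with rotation of the layers and with $y\mapsto-y$. So (P) can be applied from any layer, and its mirror image gives $\liminf_kx_i(k)=0$ for every $i$.

Take initial log-odds in $(Y,Y+1)$ on layer $0$, in $(-Y-1,-Y)$ on layer $3$, and in $(-1,1)$ elsewhere. Since $n\ge6$ and $a_2\ge Y+1$, (P) applies at layer $0$ and its mirror image applies at layer $3$. This gives the open set.

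Now take uniform initial opinions, so that $\Pr(y_i(0)\ge-a)=\sigma(a)$. Let $r$ be the size of a layer, and let $h=\lceil\log_2n\rceil$. With probability at least $1-2rne^{-n}$, all initial log-odds lie in $[-n,n]$. In that event, the conditions of (P) with $\ell\ge h$ hold automatically. The remaining conditions involve $h+1$ consecutive layers, and they hold with probability at least
\[
\rho=\sigma(-Y)^r\prod_{\ell\ge0}\sigma(a_\ell)^r>0.
\]
There are $\lfloor n/(h+1)\rfloor$ disjoint blocks of this length, and they are independent. The same applies to the mirror image. So full oscillation fails with probability at most
\[
2rne^{-n}+2(1-\rho)^{\lfloor n/(h+1)\rfloor},
\]
which tends to zero. \hfill$\Box$

{\it Proof of Theorem~\ref{thm:mixed}:} Put $\mathcal I_i=\mathcal N_i$ if $b_i=1$, and $\mathcal I_i=\mathcal N_i\cup\{i\}$ if $b_i>1$. The function $G_i$ in \eqref{eq:G} is H\"older continuous on $[0,1]^N$. It depends only on the variables in $\mathcal I_i$ and is strictly increasing in each of them. A state is a stalemate exactly when, for some $i$, these variables all lie in $\{0,1\}$ and $G_i$ vanishes.

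We remove these zeros by a local change of $G$. If $G_i$ vanishes at no vertex, put $G_i^\epsilon=G_i$. Otherwise, for $\epsilon>0$, put
\begin{align*}
\psi_i(x)&=\max_{v}\Big[\epsilon-\epsilon^{-1}\sum_{j\in\mathcal I_i}(v_j-x_j)_+\Big],\\
G_i^\epsilon&=\tfrac12G_i+\tfrac12\max\{G_i,\psi_i\},
\end{align*}
where $v$ ranges over the vertices with $G_i(v)=0$. The function $G_i^\epsilon$ is H\"older continuous and depends on the same variables as $G_i$. It is strictly increasing in each of them. So $G^\epsilon$ satisfies (G1) and (G2).

Suppose that $G_i^\epsilon(x^\epsilon)\ne G_i(x^\epsilon)$ and $x^\epsilon\to\bar x$ along a sequence $\epsilon\to0$. Since $G_i$ is bounded, there is a vertex $v$ with $G_i(v)=0$ such that $\bar x_j\ge v_j$ for all $j\in\mathcal I_i$. Also $G_i(\bar x)\le0$. Strict monotonicity forces $\bar x_j=v_j$ for all $j\in\mathcal I_i$. Thus $G_i(\bar x)=0$, and $\bar x$ is a stalemate.

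This has two consequences for small $\epsilon$. First, $G_i^\epsilon=G_i$ at every vertex where $G_i\ne0$. At the other vertices $G_i^\epsilon=\epsilon/2$, so (G3) holds. Second, $G^\epsilon=G$ on any given compact set that contains no stalemate.

Now take a chain $x^1\ll\dots\ll x^m$ of initial states whose trajectories satisfy neither alternative of the theorem. The union of the closures of these trajectories is compact and contains no stalemate. For small $\epsilon$, they are therefore trajectories of the system defined by $G^\epsilon$, and none converges to a vertex that is strict for $G^\epsilon$. Theorem~\ref{thm:general} gives $m\le N$. The covering by hypersurfaces follows as in the proof of that theorem. \hfill$\Box$

\section{Examples}\label{examples}

The following examples are worked out exactly. In all of them, $b_i=1$, the neighbor weights equal $1$, and the agents have a common self-weight $w>0$.

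First consider the graphs whose equilibria were analyzed locally in \cite{Xia20}. When $N$ is even, the complete graph and the star are tie-free. Neither can be split into two nonempty cohesive sets: in the complete graph, a member of a smallest camp is outvoted, and in the star, every leaf must agree with the center. By Corollary~\ref{cor:consensus}, almost every trajectory on these graphs reaches an extreme consensus.

Next take a two-island network in which every agent has an odd number of neighbors, most of them on its own island. Both islands are cohesive. So polarization has positive probability, and almost every trajectory ends in an extreme consensus or in a split into two cohesive camps.

The last example shows that ``almost every'' cannot be replaced by ``every'', even if one asks only for convergence. On the directed cycle of length four, almost every trajectory reaches an extreme consensus, and the exceptions lie in a single Lipschitz hypersurface. The plane $y_3=-y_1$, $y_4=-y_2$ is invariant. On it,
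\begin{align*}
y_1(k+1)&=y_1(k)-\phi(y_2(k)),\\
y_2(k+1)&=y_2(k)+\phi(y_1(k)),
\end{align*}
where $\phi(a)=\log\frac{w+\sigma(a)}{w+\sigma(-a)}$ is odd and strictly increasing. We use a convexity argument known from zero-sum games \cite{BaPi18}. Let $\Phi(a)=\int_0^a\phi$. By convexity, the change of $\Phi(y_1)+\Phi(y_2)$ in one step is at least
\[
-\phi(y_1)\phi(y_2)+\phi(y_2)\phi(y_1)=0.
\]
So a trajectory that starts away from the origin does not tend to it. If $y_1$ had a limit in $(0,\infty]$, then $y_2\to+\infty$, and hence $y_1\to-\infty$, a contradiction. Every other nonzero limit of $y_1$ or $y_2$ is excluded in the same way. Therefore the opinions fail to converge from every point of this plane except the neutral consensus, although the DeGroot model converges.

\section{Conclusion}\label{conclusion}

At intermediate bias, the convergence conjecture of \cite{Xia20} is false as stated. It becomes true for almost every initial state once the self-weights are positive and the network is tie-free. The limit then consists of extreme opinions, and cohesive sets determine whether polarization can occur. If either assumption is removed, there are networks on which most trajectories oscillate forever. The argument behind the positive result also applies to multiplicative weights learning in binary-action supermodular games without payoff ties.

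Three questions remain open here. The proof gives no bound on how long a typical trajectory takes to reach a neighborhood of its limit. Theorem~\ref{thm:mixed} does not say on which networks stalemates actually prevent convergence. Finally, populations that include weakly biased individuals fall outside our method, because their log-odds increments are not monotone in their own opinions.

\end{document}
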